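# The Number of Limits Needed to Approximate Security Values of MinSup Problems with Quasi-variational Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a leader who minimizes the worst value of an objective over the solutions of a quasi-variational inequality. Lignola and Morgan recovered this security value from a convergent sequence of perturbed problems by two iterated limits, assuming that the constraint map is lower semicontinuous. We ask how many limits are needed, by any method, for a given closed constraint map. The sets are compact, and the operator and the objective are continuous and perturbed uniformly.

For constraints independent of the leader and an uncountable set of decisions, we prove a dichotomy: either two limits suffice, or no number of limits does and the security value is not a Borel function of the data. The first case is characterized by a condition strictly weaker than lower semicontinuity. One limit suffices only when the value does not depend on the operator. The second case occurs for three followers sharing one second-order cone constraint, with smooth strongly monotone operators and a fixed affine objective. For semialgebraic constraints we also treat countable decision sets and constraints that depend on the leader.

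## 1 Introduction

In a two-level model, a leader fixes a decision and the lower level responds with a solution of a variational problem. When several responses are possible, an *optimistic* leader counts on the best one and a *pessimistic* leader guards against the worst. We study the pessimistic model with a quasi-variational inequality at the lower level.

Let $H$ be a nonempty compact metric space and $K\subseteq\mathbb R^h$ a nonempty compact convex set. Let $S$ be a set-valued map from $H\times K$ to $K$ with nonempty values and closed graph, such that every $S(x,\cdot)$ has a fixed point. Given continuous functions $A:H\times K\to\mathbb R^h$ and $f:H\times K\to\mathbb R$, denote by $\mathcal Q(x)$ the solution set of

$$(QVI)(x)\qquad\text{find } u\in S(x,u)\ \text{ such that }\ \langle A(x,u),u-w\rangle\le0\quad\forall\,w\in S(x,u).$$

Let $\mathcal D$ be the set of the continuous data $d=(A,f)$ for which every $\mathcal Q(x)$ is nonempty, with the uniform norm. The *security value* is

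$$\omega(d)=\inf_{x\in H}\ \sup_{u\in\mathcal Q(x)}f(x,u).$$

This value is unstable under perturbations. Lignola and Morgan [11] relaxed the $n$-th perturbed problem by a tolerance $\varepsilon$ and recovered $\omega$ from the resulting values $\omega^n_\varepsilon$, letting first $n\to\infty$ and then $\varepsilon\to0$. They assume that $S$ is lower semicontinuous, and they note that this property is delicate for constraints given by inequalities. They also show by an example that the choice $\varepsilon=1/n$ can fail. For related regularizations see [5], [12], [13]. Parra and Salas [14] avoid lower semicontinuity when the follower solves an unperturbed optimization problem with constraints depending on $x$ only.

Two questions remain. Can a different method do with one limit? Can more limits make up for a failure of lower semicontinuity?

To cover all methods, we define $\ell(H,S)$ as the least number of iterated limits that recovers $\omega(d)$ from every sequence $d_n\to d$ in $\mathcal D$. The numbers under the limits may be arbitrary functions of finitely many $d_n$. This is a version of the Solvability Complexity Index of [9], [2]. The map $S$ is known and is not perturbed, which makes lower bounds stronger.

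The answer depends on a condition $(L)$, stated in Section 2: limits of solutions for vanishing shifts of the operator must lie in the *closure* of the solution set. Assume that $S$ does not depend on $x$, and exclude the trivial case in which $\omega$ does not depend on $A$. Then our main result, Proposition 4.3, gives the following values of $\ell(H,S)$.

| | $H$ finite | $H$ countably infinite | $H$ uncountable |
|---|---|---|---|
| $(L)$ holds | 2 | 2 | 2 |
| $(L)$ fails | 3 | 4 | $\infty$ |

The entries 3 and 4 are lower bounds in general and are exact for semialgebraic $S$. The other entries need no further assumption. So, for a leader with a continuum of decisions, a third limit never helps.

The entry $\infty$ occurs for a jointly convex game with smooth strongly monotone operators (Proposition 4.5). For semialgebraic constraints it requires both features of the model in [11]: three limits suffice for an optimistic leader, and two suffice for variational inequality constraints.

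It is classical that minimization can destroy Borel measurability [3, Chapter 7]. Bolte, Le, Pauwels and Vaiter [4] mention this for bilevel problems, and they construct smooth bilevel problems with very general semicontinuous value functions. Aussel, Salas and Schmidt [1] show that, with several followers and linear data, the optimistic problem is NP-complete and the pessimistic one is $\Sigma_2^p$-complete. Those results exhibit hard instances. Here the constraint map is prescribed, and *every* failure of $(L)$ has to be shown to produce the obstruction. The step that allows this is Lemma 2.2. The use of the Borel hierarchy to bound a number of limits from below is known from spectral computation [6].

Section 2 contains the definitions and two lemmas, Section 3 the upper bounds, and Section 4 the lower bounds and the classification.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for uniform norms, and we put $\sup\emptyset=-\infty$, $\inf\emptyset=+\infty$. Let

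$$G=\{(x,u,p)\in H\times K\times\mathbb R^h:\ u\in S(x,u),\ \langle p,u-w\rangle\le0\ \ \forall\,w\in S(x,u)\},$$

and let $G_x\subseteq K\times\mathbb R^h$ be its section at $x$. For $T:K\to\mathbb R^h$ put

$$\mathrm{Sol}_x(T)=\{u\in K:(u,T(u))\in G_x\},$$

so that $\mathcal Q(x)=\mathrm{Sol}_x(A(x,\cdot))$. Consider the following condition at a point $x\in H$, where the upper limit is in the sense of Painlevé-Kuratowski.

$(L)$ *For every continuous $T:K\to\mathbb R^h$ and every sequence $b_n\to0$ in $\mathbb R^h$,*
$$\limsup_n\ \mathrm{Sol}_x(T+b_n)\ \subseteq\ \mathrm{cl}\,\mathrm{Sol}_x(T).$$

We denote by $B$ the set of the points $x$ at which $(L)$ fails. If $S(x,\cdot)$ is lower semicontinuous, then $G_x$ is closed, and so $x\notin B$.

Some results use a further assumption.

$(C)$ *The set $G$ is a countable union of compact sets.*

It holds if the graph of $S$ is semialgebraic, and also if $S$ is a semialgebraic map of $u$ alone. Indeed, $G$ (respectively $G_x$) is then a finite union of locally closed semialgebraic sets $Z$. Each of them is the increasing union of the compact sets

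$$\{z\in\mathrm{cl}\,Z:\ |z|\le r,\ \mathrm{dist}(z,\mathrm{cl}\,Z\setminus Z)\ge1/r\},\qquad r\ge1.\tag{1}$$

**Definition 2.1** Let $\mathcal C\subseteq\mathcal D$. A sequence in $\mathcal C$ is *admissible* if it converges uniformly to an element of $\mathcal C$. A function $\Gamma$ from the admissible sequences to $[-\infty,+\infty]$ is *finitely determined* if, for each admissible sequence, there is an $N$ such that $\Gamma$ is constant on the admissible sequences with the same first $N$ terms. A *scheme with $q$ limits* for $\mathcal C$ is a family of finitely determined functions such that

$$\omega\big(\lim_n d_n\big)=\lim_{n_1}\cdots\lim_{n_q}\ \Gamma_{n_1,\dots,n_q}\big((d_n)_n\big)$$

for every admissible sequence. We denote by $\ell(H,S)$ the least $q\ge1$ for which $\mathcal D$ has such a scheme, and put $\ell(H,S)=\infty$ if there is none.

No continuity, measurability or computability is required of the functions $\Gamma$.

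We use the Borel classes of [10]. The class $\Sigma^0_1$ consists of the open sets, $\Pi^0_q$ of the complements of $\Sigma^0_q$ sets, and $\Sigma^0_{q+1}$ of the countable unions of $\Pi^0_q$ sets. Let $\mathbb N=\{1,2,\dots\}$, let $\mathbb N^*$ be the set of nonempty finite sequences in $\mathbb N$, and put

- $P_2=\{y\in\{0,1\}^{\mathbb N}: y \text{ has finitely many ones}\}$;
- $P_3=\{(z_k)_{k}: z_k\in P_2\text{ for all }k\}$, where $z_k\in\{0,1\}^{\mathbb N}$;
- $P_4=\{(z_{i,k})_{i,k}:\text{there is }i\text{ such that } z_{i,k}\in P_2\text{ for all }k\}$, where $z_{i,k}\in\{0,1\}^{\mathbb N}$;
- $P_\infty=\{z\in\{0,1\}^{\mathbb N^*}:\text{there is }\alpha\in\mathbb N^{\mathbb N}\text{ such that }z_{(\alpha_1,\dots,\alpha_k)}=1\text{ for all }k\}$.

In the product topology these sets are complete for $\Sigma^0_2$, $\Pi^0_3$, $\Sigma^0_4$ and the analytic sets, respectively [10, Sections 23.A and 27.A]. In particular,

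$$P_2\notin\Pi^0_2,\qquad P_3\notin\Sigma^0_3,\qquad P_4\notin\Pi^0_4,\qquad P_\infty\text{ is not Borel}.\tag{2}$$

For $y\in\{0,1\}^{\mathbb N}$ let $\theta_n(y)=2^{-(y_1+\dots+y_n)}$ and $\theta(y)=\lim_n\theta_n(y)$. Then $\theta(y)>0$ if and only if $y\in P_2$.

**Lemma 2.1** *Let $I$ be countable and $P\subseteq\{0,1\}^I$. For each $z\in\{0,1\}^I$ let $(d_n(z))_n$ be an admissible sequence in $\mathcal C$, with limit $d(z)$. Assume that each map $d_n(\cdot)$ depends on finitely many coordinates, and that $\omega(d(z))$ takes one value on $P$ and a different value on its complement. If $\mathcal C$ has a scheme with $q$ limits, then $P\in\Sigma^0_{q+1}\cap\Pi^0_{q+1}$.*

**Proof**
If $\Gamma$ is finitely determined, then $z\mapsto\Gamma((d_n(z))_n)$ is locally constant. So its strict upper and lower level sets are open.

Suppose that $\varphi_n\to\varphi$ pointwise and that the strict level sets of all $\varphi_n$ are in $\Sigma^0_j$. Then

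$$\{\varphi>c\}=\bigcup_{m,N}\ \bigcap_{n\ge N}\{\varphi_n\ge c+1/m\}\in\Sigma^0_{j+1},$$

and likewise for $\{\varphi<c\}$. After $q$ steps, the strict level sets of $z\mapsto\omega(d(z))$ are in $\Sigma^0_{q+1}$. Both $P$ and its complement are such sets. $\square$

The next lemma shows that a solution created by a shift of the operator can be made to appear exactly at the end of a segment of operators. Since $G_x$ need not be closed, one cannot simply take the first parameter at which a solution exists.

**Lemma 2.2** *Fix $x\in H$. Let $U$ be open in $K$, let $T:K\to\mathbb R^h$ be continuous and let $b\in\mathbb R^h$. Assume that $U$ meets $\mathrm{Sol}_x(T+b)$ but not $\mathrm{Sol}_x(T)$. Then there is a continuous $\psi:K\to[0,2]$, vanishing outside $U$, such that*

$$U\cap\mathrm{Sol}_x(T+\psi b)\ne\emptyset,\qquad U\cap\mathrm{Sol}_x(T+\lambda\psi b)=\emptyset\quad\forall\,\lambda\in[0,1).$$

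**Proof**
Let $E$ be the compact set of fixed points of $S(x,\cdot)$. On $E\times\mathbb R$ define

$$\gamma(u,s)=\max_{w\in S(x,u)}\langle T(u)+sb,u-w\rangle .$$

This function is nonnegative, and it vanishes exactly when $(u,T(u)+sb)\in G_x$. It is upper semicontinuous, because $S$ has compact graph. It is Lipschitz in $s$ with constant $\kappa=|b|\,\mathrm{diam}\,K$.

For $u\in U$ let

$$\tau(u)=\inf\{s\ge0:(u,T(u)+sb)\in G_x\}.$$

The infimum is attained when it is finite. Hence $\tau>0$ on $U$, and $\tau\le1$ at some point. Let $\underline\tau$ be the lower semicontinuous envelope of $\tau$ on $U$. We claim that

$$\tau(u^*)=\underline\tau(u^*)<2\quad\text{for some }u^*\in U.\tag{3}$$

Consider $Y=\{(u,s)\in U\times[0,2):s=\underline\tau(u)\}$. This set is nonempty, and it lies in $E\times\mathbb R$ because $E$ is closed. In $U\times[0,2)$ it is the intersection of the closed set $\{s\ge\underline\tau(u)\}$ with the open sets $\{s<\underline\tau(u)+1/n\}$. So $Y$ is completely metrizable.

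The sets $O_n=Y\cap\{\gamma<1/n\}$ are open in $Y$. To see that they are dense, take $(u,s)\in Y$ and choose $u_i\to u$ with $\tau(u_i)\to s$. Then

$$s\le\liminf_i\underline\tau(u_i)\le\limsup_i\underline\tau(u_i)\le\lim_i\tau(u_i)=s .$$

So the points $(u_i,\underline\tau(u_i))$ eventually belong to $Y$ and converge to $(u,s)$. For large $i$ we have $\gamma(u_i,\tau(u_i))=0$, and therefore

$$\gamma(u_i,\underline\tau(u_i))\le\kappa\,\big(\tau(u_i)-\underline\tau(u_i)\big)\to0 .$$

Thus every $O_n$ is dense. By Baire's theorem there is $(u^*,s^*)\in Y$ with $\gamma(u^*,s^*)=0$. Then $\tau(u^*)\le s^*=\underline\tau(u^*)$, which proves (3).

By (3), $\tau$ is lower semicontinuous at $u^*$ and $s^*>0$. Choose radii $\rho_i$ decreasing to $0$ such that every $u\in K$ with $|u-u^*|<\rho_i$ lies in $U$ and satisfies $\tau(u)\ge(1-2^{-i})s^*$. Put

$$\psi(u)=s^*\sum_{i\ge1}2^{-i}\max\{0,\,1-|u-u^*|/\rho_i\}.$$

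This function is continuous and vanishes outside $U$. Since $\psi(u^*)=s^*$, we have $u^*\in\mathrm{Sol}_x(T+\psi b)$.

If $\rho_{i+1}\le|u-u^*|<\rho_i$, then $\psi(u)\le(1-2^{-i})s^*\le\tau(u)$. So $\psi\le\tau$ on $U$. As $\tau>0$, we get $0\le\lambda\psi<\tau$ on $U$ for $\lambda\in[0,1)$, which is the second assertion. $\square$

## 3 Schemes with finitely many limits

We first show that $(L)$ is strictly weaker than lower semicontinuity, and that under $(L)$ the regularization of [11] may have to be changed. That regularization accepts $u$ when $\mathrm{dist}(u,S(x,u))\le\varepsilon_2$ and $\langle A(x,u),u-w\rangle\le\varepsilon_1$ for all $w\in S(x,u)$.

**Example 3.1** Let $K=[0,1]$, and let $S$ be independent of $x$ with $S(0)=[0,1]$.

(a) Let $S(u)=[0,u]$ for $u>0$. The points of $\mathrm{cl}\,G_x\setminus G_x$ are the pairs $(0,p)$ with $p<0$. If $T(0)<0$, all small $u>0$ are solutions. So $(L)$ holds, although $G_x$ is not closed.

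(b) Let $S(u)=[0,\min\{2u,1\}]$ for $u>0$. Then $G_x$ is the same as for the variational inequality on $[0,1]$, so $(L)$ holds. For $A=-1$ and $f=1-u$ we have $\mathcal Q(x)=\{1\}$ and $\omega=0$. However, all small $u>0$ are accepted by the regularization of [11], whose value is therefore $1$ for every tolerance.

We keep the constraint exact and penalize the error in the operator. For $\lambda\ge0$ and a nonempty set $M\subseteq K\times\mathbb R^h$, put

$$\Phi_\lambda(x,M;d)=\sup_{(u,p)\in M}\big[f(x,u)-\lambda|A(x,u)-p|\big],\qquad F(x;d)=\sup_{u\in\mathcal Q(x)}f(x,u).$$

The function $\Phi_\lambda$ is nonincreasing in $\lambda$, and

$$|\Phi_\lambda(x,M;d')-\Phi_\lambda(x,M;d)|\le\|f'-f\|+\lambda\|A'-A\|.\tag{4}$$

If $M$ is compact, taking a convergent subsequence of maximizers gives

$$\lim_{\lambda\to\infty}\Phi_\lambda(x,M;d)=\sup\{f(x,u):(u,A(x,u))\in M\}.\tag{5}$$

**Proposition 3.1** *If $x\notin B$, then $\Phi_j(x,G_x;d)$ decreases to $F(x;d)$ as $j\to\infty$, for every $d\in\mathcal D$. If $B=\emptyset$, then $\ell(H,S)\le2$, and for $d_n\to d$ in $\mathcal D$ one has*

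$$\omega(d)=\lim_j\lim_n\ \inf_{x\in H}\Phi_j(x,G_x;d_n).\tag{6}$$

**Proof**
Clearly $\Phi_j(x,G_x;d)\ge F(x;d)\ge-\|f\|$. Choose $(u_j,p_j)\in G_x$ attaining the supremum in $\Phi_j$ within $1/j$, and put $b_j=p_j-A(x,u_j)$. Then $j|b_j|\le2\|f\|+1$ and $u_j\in\mathrm{Sol}_x(A(x,\cdot)+b_j)$.

By $(L)$, a cluster point $u$ of $(u_j)_j$ belongs to $\mathrm{cl}\,\mathcal Q(x)$. Hence

$$\lim_j\Phi_j(x,G_x;d)\le f(x,u)\le F(x;d).$$

By (4), the inner limit in (6) equals $\inf_x\Phi_j(x,G_x;d)$. The outer limit is an infimum over $j$, so it commutes with the infimum over $x$. $\square$

**Proposition 3.2** *Assume $(C)$. If $B$ is finite, then $\ell(H,S)\le3$. If $B$ is countable, then $\ell(H,S)\le4$.*

**Proof**
Write $G$ as an increasing union of compact sets $G^r$. We may assume that each of them contains $\{(x,u,0):u\in S(x,u)\}$, so that their sections are nonempty. Write $B$ as an increasing union of finite sets $B_i$. By (5), $\lim_r\lim_j\Phi_j(x,G^r_x;d)=F(x;d)$ for every $x$. Together with (4) and Proposition 3.1, this gives

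$$\omega(d)=\lim_i\lim_r\lim_j\lim_n\ \min\Big\{\inf_{x\notin B}\Phi_j(x,G_x;d_n),\ \inf_{x\in B_i}\Phi_j(x,G^r_x;d_n)\Big\}.$$

If $B$ is finite, take $B_i=B$ and omit the first limit. $\square$

In two further situations, three limits suffice whatever the set $B$ is.

**Proposition 3.3** (a) *Under $(C)$, the optimistic value $\inf_{x\in H}\inf_{u\in\mathcal Q(x)}f(x,u)$ has a scheme with three limits.*

(b) *Let $S$ be a semialgebraic map of $u$ alone. Then the security value has a scheme with three limits for the class of the data in $\mathcal D$ such that, for every $x$, $A(x,\cdot)$ and $f(x,\cdot)$ are real analytic near $K$.*

**Proof**
(a) The arguments for (4) and (5), applied to the compact sets $G^r$, show that the optimistic value equals

$$\lim_r\lim_j\lim_n\ \min_{(x,u,p)\in G^r}\big[f_n(x,u)+j|A_n(x,u)-p|\big].$$

(b) By (1), $G_x$ is the union of an increasing semialgebraic family of compact sets $M^r$, $r\ge1$. Adding one point of $G_x$, we may assume that they are nonempty. Put

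$$\Psi_{N,R}(x;d)=\max_{r=1,\dots,R}\Phi_{Nr^N}(x,M^r;d),\qquad\Psi_N=\sup_R\Psi_{N,R}.$$

The functions $\Psi_{N,R}$ are continuous in $x$ and nondecreasing in $R$. Since $H$ is compact, $\lim_R\min_x\Psi_{N,R}=\min_x\Psi_N$. Moreover, $\Psi_N\ge F$ and $\Psi_N$ is nonincreasing in $N$.

Fix $x$ and $\eta>0$. Let $\lambda(r)$ be the least $\lambda\ge0$ such that $\Phi_\lambda(x,M^r;d)\le F(x;d)+\eta$, which exists by (5). The function $\lambda(\cdot)$ is nondecreasing and globally subanalytic. Globally subanalytic functions grow at most polynomially [7], so $\lambda(r)\le Nr^N$ for some $N$ and all $r\ge1$. For this $N$ we have $\Psi_N(x;d)\le F(x;d)+\eta$.

Thus $\Psi_N$ decreases pointwise to $F$. By (4), $\omega(d)=\lim_N\lim_R\lim_n\min_x\Psi_{N,R}(x;d_n)$. $\square$

**Variational inequality constraints case**

If $S$ does not depend on $u$, every $G_x$ is closed. Proposition 3.1 then applies, with no lower semicontinuity in $x$.

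**Corollary 3.1** *If $S$ does not depend on $u$, then $\ell(H,S)\le2$.*

## 4 Lower bounds on the number of limits

We begin with schemes that have a single limit.

**Proposition 4.1** *One has $\ell(H,S)=1$ if and only if $\omega(A,f)=\omega(0,f)$ for all $(A,f)\in\mathcal D$.*

**Proof**
If the equality holds, then $|\omega(d_n)-\omega(d)|\le\|f_n-f\|$, and $\Gamma_n=\omega(d_n)$ is a scheme.

Otherwise, take $(A,f)$ violating it, and put $d_n(y)=(\theta_n(y)A,f)$ for $y\in\{0,1\}^{\mathbb N}$. Multiplying $A$ by a positive number does not change the solutions. So the limit problem has value $\omega(A,f)$ for $y\in P_2$ and $\omega(0,f)$ for $y\notin P_2$. By Lemma 2.1 and (2), one limit is not enough. $\square$

In particular, outside this trivial case, no rule that chooses the tolerance from finitely many perturbed problems can merge the two limits of [11] for all data.

For the other bounds we turn one failure of $(L)$ into infinitely many unfavourable solutions that can be activated independently. A *switch at $x$* consists of continuous functions $T,V_1,V_2,\ldots:K\to\mathbb R^h$ and $g:K\to[0,1]$, and of points $v_0,v_1,\ldots\in K$, such that:

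$s_1)$ $\|V_k\|\le2^{-k}$, and at each point of $K$ at most one $V_k$ is nonzero;

$s_2)$ $v_0\in\mathrm{Sol}_x(T)$, and $V_k(v_0)=0$ for all $k\ge1$;

$s_3)$ $v_k\in\mathrm{Sol}_x(T+V_k)$ and $g(v_k)=1$ for all $k\ge1$;

$s_4)$ $g=0$ on $\mathrm{Sol}_x(T+\lambda V_k)$ for all $k\ge1$ and all $\lambda\in[0,1)$.

For $t\in[0,1]^{\mathbb N}$ put $T_t=T+\sum_k(1-t_k)V_k$. Then $v_0\in\mathrm{Sol}_x(T_t)$, and

$$\sup_{\mathrm{Sol}_x(T_t)}g=\begin{cases}0&\text{if }t_k>0\text{ for all }k,\\ 1&\text{otherwise.}\end{cases}\tag{7}$$

The first case follows from $s_1)$ and $s_4)$. For the second, $s_3)$ and $s_4)$ imply $V_k(v_k)\ne0$, so all other $V_j$ vanish at $v_k$. Hence $v_k\in\mathrm{Sol}_x(T_t)$ when $t_k=0$.

**Lemma 4.1** *There is a switch at every $x\in B$.*

**Proof**
Since $(L)$ fails, there are a continuous $T^0$, vectors $b_k\to0$ and points $u_k\in\mathrm{Sol}_x(T^0+b_k)$ converging to some $\bar u\notin\mathrm{cl}\,\mathrm{Sol}_x(T^0)$. If $u_k=\bar u$ infinitely often, passing to the limit in the inequality gives $\bar u\in\mathrm{Sol}_x(T^0)$. So we may assume that $u_k\ne\bar u$ for all $k$.

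Put $v_0=u_1$, a fixed point of $S(x,\cdot)$. Choose $\rho>0$ such that $2\rho\le|v_0-\bar u|$ and the ball $D=\{u\in K:|u-\bar u|\le\rho\}$ does not meet $\mathrm{Sol}_x(T^0)$. Define

$$T(u)=\min\{1,|u-v_0|/\rho\}\,T^0(u).$$

Then $T=T^0$ on $D$. Also $T(v_0)=0$, so $v_0\in\mathrm{Sol}_x(T)$. Let $g:K\to[0,1]$ be continuous, equal to $1$ where $|u-\bar u|\le\rho/2$ and to $0$ outside $D$.

Pass to a subsequence such that $|b_k|\le2^{-k-1}$ and the points $u_k$ have pairwise disjoint open neighbourhoods $U_k\subseteq\{u\in K:|u-\bar u|<\rho/2\}$. Lemma 2.2, applied to $U_k$, $T$ and $b_k$, gives a function $\psi_k$ and a point $v_k\in U_k\cap\mathrm{Sol}_x(T+\psi_kb_k)$. Put $V_k=\psi_kb_k$. Then $s_1)$, $s_2)$ and $s_3)$ hold.

For $\lambda\in[0,1)$, the operator $T+\lambda V_k$ has no solution in $U_k$, by Lemma 2.2. It has none in $D\setminus U_k$, where it equals $T^0$. This gives $s_4)$. $\square$

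**Proposition 4.2** *Assume that a switch can be chosen at every $x\in H$ so that the resulting functions $T$, $V_k$, $g$ are continuous on $H\times K$. Then:*

(a) *$\ell(H,S)\ge3$;*

(b) *if $H$ is infinite, $\ell(H,S)\ge4$;*

(c) *if $H$ is uncountable, $\ell(H,S)=\infty$ and $\omega$ is not a Borel function on $\mathcal D$.*

**Proof**
The three cases use one construction. Let $J$ be a countable set, and assign to each $\sigma\in J$ a level $k(\sigma)\in\mathbb N$ and an open set $W_\sigma\subseteq H$. Choose continuous functions $\beta_\sigma\ge0$ on $H$, positive exactly on $W_\sigma$, with $\sum_\sigma\|\beta_\sigma\|\le1$. For $c\in[0,1]^J$ define

$$A_c(x,u)=T(x,u)+\sum_k\Big(1-\sum_{k(\sigma)=k}c_\sigma\beta_\sigma(x)\Big)V_k(x,u).$$

Then $(A_c,g)\in\mathcal D$. Since $\|A_c-A_{c'}\|\le\sum_\sigma|c_\sigma-c'_\sigma|\,\|\beta_\sigma\|$, the map $c\mapsto A_c$ is continuous for the product topology. By (7), $\omega(A_c,g)\in\{0,1\}$, and

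$$\omega(A_c,g)=0\iff\bigcap_{k}\ \bigcup\{W_\sigma:\ k(\sigma)=k,\ c_\sigma>0\}\neq\emptyset.\tag{8}$$

Let $(J_n)_n$ be an increasing sequence of finite sets with union $J$.

(a) Take $J=\mathbb N$, $k(\sigma)=\sigma$ and $W_\sigma=H$. Given a family $z=(z_\sigma)_{\sigma\in J}$ of binary sequences, put $c^n_\sigma=\theta_n(z_\sigma)$ for $\sigma\in J_n$ and $c^n_\sigma=0$ otherwise. The data $d_n(z)=(A_{c^n},g)$ depend on finitely many coordinates of $z$. They converge to $(A_c,g)$, where $c_\sigma=\theta(z_\sigma)$. By (8), the limit problem has value $0$ exactly when $z\in P_3$. By Lemma 2.1 and (2), two limits are not enough.

(b) An infinite metric space contains pairwise disjoint nonempty open sets $W_1,W_2,\ldots$ Take $J=\mathbb N^2$, and assign to $(i,k)$ the level $k$ and the set $W_i$. Define $d_n(z)$ as in (a). By (8), the limit problem has value $0$ exactly when $z\in P_4$. So three limits are not enough.

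(c) The space $H$ contains a nonempty perfect set. Every open set that meets it contains infinitely many pairwise disjoint closed balls of positive radius centred in it. By induction we obtain nonempty open sets $W_\sigma$, $\sigma\in J=\mathbb N^*$, such that:

- the sets with indices of equal length are pairwise disjoint;
- $\mathrm{cl}\,W_{\sigma'}\subseteq W_\sigma$ whenever $\sigma'$ properly extends $\sigma$.

Let $k(\sigma)$ be the length of $\sigma$. For $z\in\{0,1\}^J$ we claim that

$$\bigcap_k\ \bigcup\{W_\sigma:\ k(\sigma)=k,\ z_\sigma=1\}\ne\emptyset\iff z\in P_\infty.\tag{9}$$

A point of the intersection lies in one set $W_{\sigma_k}$ of each level $k$, with $z_{\sigma_k}=1$. By disjointness, $\sigma_{k+1}$ extends $\sigma_k$, so $z\in P_\infty$. Conversely, for every $\alpha\in\mathbb N^{\mathbb N}$ the sets $W_{(\alpha_1,\dots,\alpha_k)}$ have a common point, by compactness. This proves (9).

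By (8) and (9), $P_\infty$ is the inverse image of $\{\omega=0\}$ under the continuous map $z\mapsto(A_z,g)$. So $\omega$ is not Borel. Finally, let $z^n$ be obtained from $z$ by setting the coordinates outside $J_n$ to zero. Lemma 2.1, applied to $d_n(z)=(A_{z^n},g)$, excludes every finite number of limits. $\square$

**Remark 4.1** Part (c) is unaffected if schemes may also use upper and lower limits of sequences, or countable suprema and infima, iterated along any countable ordinal. All these operations produce Borel functions of $z$.

We can now combine the upper and lower bounds.

**Proposition 4.3** *Assume that $S$ does not depend on $x$.*

(a) *If $(L)$ holds, then $\ell(H,S)=2$, unless $\omega$ is independent of $A$ on $\mathcal D$, in which case $\ell(H,S)=1$.*

(b) *If $(L)$ fails and $H$ is uncountable, then $\ell(H,S)=\infty$ and $\omega$ is not Borel on $\mathcal D$.*

(c) *If $(L)$ fails, then $\ell(H,S)\ge3$ for finite $H$, and $\ell(H,S)\ge4$ for countably infinite $H$. Both bounds are equalities under $(C)$.*

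**Proof**
Part (a) follows from Propositions 3.1 and 4.1. If $(L)$ fails, Lemma 4.1 gives one switch that serves for all $x$, so Proposition 4.2 applies. The equalities in (c) follow from Proposition 3.2. $\square$

When $S$ depends on $x$, the decisions in $B$ may be of no use to the leader. A dichotomy still holds if the leader can be confined to a closed subset $H'$ of $H$. We write $\ell(H',S)$ for the number of limits needed for the restricted problem.

**Proposition 4.4** *Assume $(C)$, and let $H'$ range over the nonempty closed subsets of $H$.*

(a) *One has $\ell(H',S)\le2$ for all $H'$ if and only if $B=\emptyset$.*

(b) *If $B$ is countable, then $\ell(H',S)\le4$ for all $H'$.*

(c) *If $B$ is uncountable, then $\ell(H',S)=\infty$ for some $H'$.*

**Proof**
The upper bounds are Propositions 3.1 and 3.2. If $x\in B$, then $\ell(\{x\},S)\ge3$ by Lemma 4.1 and Proposition 4.2. It remains to prove (c).

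Let $\Omega$ be the set of the pairs formed by a point $x$ and a switch at $x$. It is a subset of a Polish space, namely a countable product of $H$, of spaces of continuous functions on $K$, and of copies of $K$. We show that it is Borel.

Condition $s_1)$ is closed. Conditions $s_2)$ and $s_3)$ are Borel, because $G$ is. With $G^r$ as in Proposition 3.2, condition $s_4)$ fails exactly when, for some integers $k$ and $r$, there is $(u,\lambda)\in K\times[0,1-1/r]$ such that

$$g(u)\ge1/r\quad\text{and}\quad(x,u,T(u)+\lambda V_k(u))\in G^r.$$

For fixed $k$ and $r$ this is a closed condition, by compactness. So $\Omega$ is Borel.

The projection of $\Omega$ on $H$ is analytic, and it contains $B$ by Lemma 4.1. Being uncountable, it contains a Cantor set [10, Theorem 29.1], on which we fix a nonatomic probability measure. By the Jankov-von Neumann theorem [10, Theorem 18.1], a switch at $x$ can be selected as a universally measurable function of $x$. By Lusin's theorem, the selection is continuous on a compact set $H'$ of positive measure. This set is uncountable, so Proposition 4.2(c) applies to it. $\square$

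**Shared constraints case**

Suppose that $h$ followers each control one coordinate of $u$ and share the constraint $u\in K$, as in Rosen's games [16]. Put

$$S_K(u)=\mathrm{conv}\{w\in K:\ w\text{ differs from }u\text{ in at most one coordinate}\}.$$

This map has closed graph, and $u\in S_K(u)\subseteq K$. A point $u$ belongs to $\mathcal Q(x)$ exactly when no follower $i$ has a feasible unilateral move $w_i$ with $A_i(x,u)(w_i-u_i)<0$. If $A_i$ is the partial derivative in $u_i$ of a cost that is convex in $u_i$, these points are the generalized Nash equilibria. They exist for every continuous $A$, since they include the solutions of the variational inequality on $K$ [8].

The obstruction found above occurs in this class, with very regular operators. Let

$$H=[0,1],\qquad K=\{u\in[0,1]\times[0,2]\times[1,2]:\ u_1^2\le u_2u_3\},\qquad f(x,u)=u_3-1.$$

The set $K$ is the intersection of a box with a rotated second-order cone, and it has nonempty interior. Let $\mathcal A$ be the set of the $C^\infty$ functions $a:[0,1]^2\to[0,1]$ such that $|\partial_sa(x,s)|\le1$. For $a\in\mathcal A$ put

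$$A^a(x,u)=\big(10(u_1-2),\ \ u_2u_3-u_1^2-a(x,u_1),\ \ 10u_3\big).$$

**Proposition 4.5** *Let $S=S_K$. For every $a\in\mathcal A$, the operators $A^a(x,\cdot)$ are strongly monotone with modulus $1/2$, and $\omega(A^a,f)\in\{0,1\}$. The class $\{(A^a,f):a\in\mathcal A\}$ has no scheme with finitely many limits, even if only sequences converging in $C^\infty$ are admitted. The function $a\mapsto\omega(A^a,f)$ is not Borel for the $C^\infty$ topology.*

**Proof**
On $K$ we have $u_3\ge1$, $0\le u_2\le2$ and $|2u_1+\partial_sa|\le3$. So, for $\xi\in\mathbb R^3$,

$$\langle D_uA^a\,\xi,\xi\rangle\ \ge\ 10\xi_1^2+\xi_2^2+10\xi_3^2-3|\xi_1\xi_2|-2|\xi_2\xi_3|\ \ge\ \xi_1^2+\tfrac12\xi_2^2+6\xi_3^2 .$$

This gives strong monotonicity.

We now compute the value. Note that $A^a_1<0$ and $A^a_3>0$ on $K$. The point $(1,1+a(x,1),1)$ is always a solution, and $f=0$ there.

Let $u$ be a solution with $u_3>1$. The third follower cannot lower $u_3$, so $u_2>0$ and $u_1^2=u_2u_3$. Hence $u_1>0$ and $u_2<1$. The second follower can then raise $u_2$, so $0\le A^a_2(x,u)=-a(x,u_1)$. Thus $a(x,u_1)=0$.

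Conversely, let $a(x,s)=0$ with $s\in(0,1]$. At the point $(s,s^2/2,2)$, the first follower cannot raise $u_1$, the third cannot lower $u_3$, and $A^a_2=0$. So this point is a solution, and $f=1$ there. Therefore $\omega(A^a,f)\in\{0,1\}$, and

$$\omega(A^a,f)=0\iff\text{there is }x\in H\text{ such that }a(x,s)>0\text{ for all }s\in(0,1].\tag{10}$$

Take the sets $W_\sigma$ from the proof of Proposition 4.2(c), and enumerate $\mathbb N^*$ as $\sigma_1,\sigma_2,\ldots$ Every closed subset of $[0,1]$ is the zero set of a nonnegative $C^\infty$ function. So we can choose nonnegative $C^\infty$ functions on $[0,1]$ as follows:

- $a_0$, with zero set $\{0\}\cup\{1/k:k\in\mathbb N\}$;
- $\chi_k$, such that $\chi_k(1/j)>0$ exactly when $j=k$;
- $\beta_\sigma$, positive exactly on $W_\sigma$.

After scaling, the $C^1$ norm of $a_0$ is at most $1/2$, and the $C^n$ norm of $\beta_{\sigma_n}(x)\chi_{k(\sigma_n)}(s)$ is at most $2^{-n-1}$. For $z\in\{0,1\}^{\mathbb N^*}$ define

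$$a_z(x,s)=a_0(s)+\sum_n z_{\sigma_n}\,\beta_{\sigma_n}(x)\,\chi_{k(\sigma_n)}(s).$$

The series converges in $C^\infty$, uniformly in $z$. Its sum and its partial sums belong to $\mathcal A$, and $z\mapsto a_z$ is continuous.

In $(0,1]$, the function $a_z(x,\cdot)$ can vanish only at the points $1/k$. It is positive at $1/k$ exactly when $x\in W_\sigma$ for some $\sigma$ of length $k$ with $z_\sigma=1$. By (9) and (10), $\omega(A^{a_z},f)=0$ if and only if $z\in P_\infty$. So the value is not Borel. The proof of Lemma 2.1, applied to the partial sums, excludes every scheme. $\square$

**Remark 4.2** In this class of games, three followers and a nonpolyhedral shared set are both necessary. The upper and lower end points of the feasible interval of follower $i$ are, respectively, a concave upper semicontinuous function and a convex lower semicontinuous function on the projection of $K$ along the $i$-th axis. They are continuous if this projection is a polytope [15, Theorem 10.2]. So $S_K$ is lower semicontinuous when $h\le2$ or $K$ is a polytope, and two limits suffice.

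## 5 Concluding remarks

For compact problems with continuous data and constraints independent of the leader, Proposition 4.3 shows how far the approximation result of [11] can be improved. The two limits cannot be reduced to one, except in a trivial case. Lower semicontinuity can be weakened to $(L)$ if the regularization is replaced by (6). With an uncountable set of decisions, no further weakening is possible, whatever the method and the number of limits.

The example of Proposition 4.5 is sharp in several directions. For the same constraints, three limits suffice if the leader is optimistic or the data are analytic. Four suffice if the leader has countably many decisions.

The results have the following restrictions. The upper bounds assume that $S$ is known exactly, whereas [11] also perturbs it, and they count limits without regard to the cost of each term. For countable $H$ without $(C)$, the bounds 3 and 4 are proved only from below. For constraints that depend on the leader, Proposition 4.4 decides whether $\ell(H',S)$ is finite for all closed subsets $H'$, but it does not determine $\ell(H,S)$ in every case.

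## References

[1] D. Aussel, D. Salas and M. Schmidt, *Are single-leader-multi-follower problems particular cases of bilevel optimization?*, arXiv:2610.23458, (2026).

[2] J. Ben-Artzi, A.C. Hansen, O. Nevanlinna and M. Seidel, *Can everything be computed? On the Solvability Complexity Index and towers of algorithms*, arXiv:1508.03280, (2015).

[3] D.P. Bertsekas and S.E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York, 1978.

[4] J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter, *Geometric and computational hardness of bilevel programming*, arXiv:2407.12372, (2024).

[5] F. Caruso, M.B. Lignola and J. Morgan, *Regularization and approximation methods in Stackelberg games and bilevel optimization*, in Bilevel Optimization: Advances and Next Challenges, Springer, Cham, 2020, pp. 77-138.

[6] M.J. Colbrook, *On the computation of geometric features of spectra of linear operators on Hilbert spaces*, Found. Comput. Math., 24, (2024).

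[7] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84, (1996), pp. 497-540.

[8] F. Facchinei and J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[9] A.C. Hansen, *On the Solvability Complexity Index, the n-pseudospectrum and approximations of spectra of operators*, J. Amer. Math. Soc., 24, (2011), pp. 81-124.

[10] A.S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[11] M.B. Lignola and J. Morgan, *Approximating security values of MinSup problems with quasi-variational inequality constraints*, CSEF Working Paper 321, (2012), version of October 2014.

[12] M.B. Lignola and J. Morgan, *Asymptotic behavior of regularized optimization problems with quasi-variational inequality constraints*, CSEF Working Paper 350, (2013).

[13] M.B. Lignola and J. Morgan, *MinSup problems with quasi-equilibrium constraints and viscosity solutions*, CSEF Working Paper 393, (2015).

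[14] J. Parra and D. Salas, *Applicability of the MPCC approach to Zeng reformulations of nonlinear pessimistic bilevel programming*, arXiv:2611.27717, (2026).

[15] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[16] J.B. Rosen, *Existence and uniqueness of equilibrium points for concave N-person games*, Econometrica, 33, (1965), pp. 520-534.
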